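\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\title[Positivity in intensity deconvolution]{When positivity improves the minimax rate in Poisson intensity deconvolution: a logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of a Poisson intensity on the circle from $n$ realizations with randomly displaced points and $m$ draws from the unknown error density. The intensity lies in a Fourier ellipsoid with non-decreasing weights $\gamma_j$, and the moduli of the error coefficients are comparable to a non-increasing sequence. Under a balance condition, the bias--variance rate $\Psi_n$ is known to be a minimax lower bound for the mean integrated squared error if $\sum_j\gamma_j^{-1}<\infty$. We show that summability can be replaced by $\gamma_j\geq c\log j$, and by no slower growth condition. Under the balance condition alone, the minimax risk is at least of order $\Psi_n/(1+\sqrt{x_n})$, where $x_n=\Psi_n\log n$. Conversely, we construct classes for which, along a subsequence with $x_n\to\infty$ and for $m\geq n$, a nonlinear estimator has risk $O(\Psi_n\log x_n/\sqrt{x_n})$. The restriction to a subsequence is unavoidable.
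\end{abstract}

\maketitle

\section{Introduction}

In a Poisson inverse problem, the intensity of a point process has to be recovered from a distorted version of the process \cite{CK02,AB06}. We consider the circular model of \cite{Kro19}. Each point of a Poisson process on $[0,1)$ with intensity $\lambda$ is shifted, modulo $1$, by an independent error with density $f$. The result is a Poisson process whose intensity is the circular convolution $\ell=\lambda\star f$. The data are independent observations
\begin{equation}\label{eq:obs}
N_1,\ldots,N_n\ \text{ with intensity }\ell\qquad\text{and}\qquad Y_1,\ldots,Y_m\sim f .
\end{equation}
For the use of an auxiliary error sample in density deconvolution we refer to \cite{Neu97,JS13,JL21}.

For intensities in an ellipsoid with weights $\gamma_j$, the article \cite{Kro19} shows that an orthonormal series estimator attains a rate $\Psi_n+\Phi_m$, in which $\Psi_n$ balances squared bias and variance. The matching lower bound $\Psi_n$ is proved under a balance condition and the assumption $\sum_j\gamma_j^{-1}<\infty$. The same assumption appears in the closest earlier work, on circular densities \cite[Theorem~2.1]{JS13}. In both proofs its only purpose is to keep the hypotheses non-negative. It has no counterpart in the Gaussian sequence model, where truncated series estimators are minimax up to a constant over every ellipsoid \cite{DLM90,DM17}. One might therefore expect that it can be removed by a better construction.

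This expectation is false. Under the usual $L^2$ loss, and with all the other assumptions of \cite{Kro19} in force, we prove the following.
\begin{itemize}
\item The lower bound $\Psi_n$ remains valid if $\gamma_j\geq c\log j$. It can fail under every slower growth condition.
\item The minimax risk is never smaller in order than $\Psi_n/(1+\sqrt{x_n})$, where $x_n=\Psi_n\log n$. Along a subsequence and for $m\geq n$, suitable classes attain this bound up to a factor $\log x_n$.
\end{itemize}
Hence the largest possible improvement on $\Psi_n$ is a factor $(\log n)^{1/2+o(1)}$. Our examples use irregular, though monotone, weight sequences. We also show that no class admits an improvement in order at all large sample sizes.

Non-negativity is known to matter for sparse objects: see \cite{DJHS92} and, for Poisson data, \cite{JRW15,HMLM25}. No sparsity is assumed here, and the mechanism is different. We choose the error class such that, near the cut-off frequency, the noise of the empirical coefficients is spread evenly over many spatial scales. On each scale we compute a robust local minimum of the data. If the signal is bounded from below, its local minima can vary appreciably on only a few scales. On most scales the observed variation is therefore noise, and it can be subtracted.

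Several ingredients are borrowed. The local minimum is the mean--semideviation functional of \cite{OR99}. Nonlinear pyramids have been used for denoising in \cite{DY00}, and our clipping step amounts to soft thresholding \cite{DJ94}. The lower bounds combine Assouad's method with a matrix product of Rudin--Shapiro type \cite{Rud59}, in the form used in \cite{Fou74} to construct bounded analytic functions.

Section~\ref{s:meth} introduces the estimation method, and Section~\ref{s:minimax} contains the minimax results. The proofs are in Appendices~\ref{s:A} and~\ref{s:B}.

\section{Methodology}\label{s:meth}

\subsection{Notation}
Let $e_j(t)=\exp(2\pi\mathrm i jt)$ and $[u]_j=\int_0^1u\,e_{-j}$. We write $\|\cdot\|$ for the norm of $L^2=L^2([0,1))$ and put $\|u\|_\omega^2=\sum_{j\in\mathbb Z}\omega_j|[u]_j|^2$ for a positive sequence $\omega$. The letters $c,C$ denote positive absolute constants. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $r$ and $d$ introduced next. A standard complex normal variable has independent $N(0,1/2)$ real and imaginary parts.

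\subsection{The minimax point of view}
For $r>0$, $d\geq1$ and positive sequences $\gamma,\alpha$, let
\begin{align*}
\Lambda_\gamma^r&=\{\lambda\in L^2:\lambda\geq0,\ \|\lambda\|_\gamma^2\leq r\},\\
\Fc_\alpha^d&=\{f\in L^2:f\geq0,\ [f]_0=1,\ \alpha_j/d\leq|[f]_j|^2\leq d\alpha_j\text{ for all }j\}.
\end{align*}
Our object is
\[
\Rc_{n,m}=\inf_{\widetilde\lambda}\sup_{\lambda\in\Lambda_\gamma^r}\sup_{f\in\Fc_\alpha^d}\E\|\widetilde\lambda-\lambda\|_\omega^2 ,
\]
where $\widetilde\lambda$ ranges over the estimators based on \eqref{eq:obs}. By Jensen's inequality, admitting randomized estimators does not change $\Rc_{n,m}$.

\subsection{Sequence space representation}
The statistics
\[
\widehat\ell_j=\frac1n\sum_{i=1}^n\int e_{-j}\,dN_i,\qquad \widehat f_j=\frac1m\sum_{i=1}^me_{-j}(Y_i)
\]
are unbiased for $[\ell]_j=[\lambda]_j[f]_j$ and $[f]_j$. Their variances are $[\lambda]_0/n$ and at most $1/m$, respectively. The series estimator of \cite{Kro19} is
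\begin{equation}\label{eq:series}
\widehat\lambda_k=\sum_{|j|\leq k}\frac{\widehat\ell_j}{\widehat f_j}\,\mathbf 1\{|\widehat f_j|^2\geq1/m\}\,e_j .
\end{equation}
We shall improve on it by estimating the noise in its last coefficients.

\subsection{A nonlinear pyramid estimator}\label{ss:pyramid}
We describe the method in a Gaussian setting. Fix $\eta>0$ and integers $L\geq1$, $R\geq4$. With independent standard complex normal variables $\zeta_{l,i}$, put
\begin{equation}\label{eq:W}
W=\sum_{l=1}^LW_l,\qquad W_l=\sqrt2\,\eta R^{-l}\re\sum_{0\leq i<R^{2l}}\zeta_{l,i}\,e_{-i}.
\end{equation}
The $W_l$ are independent stationary processes of variance $\eta^2$, so that $\E\|W\|^2=L\eta^2$. The task is to recover $W$ from $v+W$, where $v$ is an unknown function.

For $0\leq l\leq L$, let $\Pc_l$ be the partition of $[0,1)$ into $R^{2l+1}$ intervals of equal length, and let $A_l$ be the operator that averages over its cells. Define
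\[
T_lu=A_{l-1}u-\tfrac12A_{l-1}|u-A_{l-1}u|,\qquad 1\leq l\leq L .
\]
For a bounded real function $y$, the pyramid and its details are
\[
\Pi_Ly=A_Ly,\qquad \Pi_{l-1}y=T_l\Pi_ly,\qquad \Dc_ly=\Pi_ly-A_{l-1}\Pi_ly .
\]
Finally, let $\tau=\eta\sqrt{2\log R}$, $\clip(z)=\max\{-\tau,\min\{z,\tau\}\}$ and
\[
S(y)=\sum_{l=1}^L(A_l-A_{l-1})\clip(\Dc_ly).
\]

\begin{prop}\label{p:core}
For every bounded measurable $v:[0,1)\to\mathbb R$,
\[
\E\|S(v+W)-W\|^2\leq C\sqrt{\log R}\,\Big\{\eta\Big(\int_0^1v-\inf v\Big)+\frac{L\eta^2}{\sqrt R}\Big\}.
\]
Moreover, $\|S(y)-S(y')\|\leq\sqrt L\,\|y-y'\|_\infty$ for all bounded $y,y'$.
\end{prop}

No smoothness of $v$ is required. For instance, let $R=L$ and $\eta^2=1/L$. Then the noise has mean energy one, and yet every bounded $v\geq0$ with $\int v\leq1$ is estimated with risk $O(\sqrt{\log L/L})$.

\section{Minimax theory}\label{s:minimax}

\subsection{Model assumptions}
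We work under the standing assumption of \cite{Kro19}.

\begin{ass}\label{a:seq}
The sequences $\gamma,\alpha,\omega$ are positive and symmetric, and equal $1$ at $j=0$. We have $\gamma_j\geq1$ for all $j$ and $\sum_j\alpha_j<\infty$. On $\N_0$, both $\alpha_j$ and $b_j=\omega_j/\gamma_j$ are non-increasing.
\end{ass}

Put $V_k=\sum_{|j|\leq k}\omega_j/(n\alpha_j)$ and
\[
\Psi_n=\min_{k\geq0}\max\{b_k,V_k\},\qquad \Phi_m=\sup_{k\geq1}b_k\min\{1,(m\alpha_k)^{-1}\},
\]
and let $k_n^*$ attain the minimum in $\Psi_n$. Three further conditions are used in \cite{Kro19}:
\begin{itemize}
\item[(C1)] $\sum_j\gamma_j^{-1}<\infty$;
\item[(C2)] $\inf_n\Psi_n^{-1}\min\{b_{k_n^*},V_{k_n^*}\}>0$;
\item[(C3)] $\Fc_\alpha^{\sqrt d}$ contains a density $f\geq1/2$.
\end{itemize}
Section~3 of that article proves the following, with constants independent of $n$ and $m$. The maximal risk of $\widehat\lambda_{k_n^*}$ is $O(\Psi_n+\Phi_m)$. Under (C1) and (C2), $\Rc_{n,m}$ is at least of order $\Psi_n$. Under (C3) and for $d>1$, it is at least of order $\Phi_m$.

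To state bounds that do not need the balance condition (C2), we use
\[
\Psi_n^\circ=\max_{k\geq0}\min\{b_k,V_k\}.
\]
Always $\Psi_n^\circ\leq\Psi_n$, and under (C2) the two are of the same order. Since $V_0\leq b_0$ and $V_k\geq b_k(2k+1)/n$, there is a largest index $\kappa$ with $V_\kappa\leq b_\kappa$, and $2\kappa+1\leq n$. The maximum in $\Psi_n^\circ$ is attained at some $k_n^\circ\in\{\kappa,\kappa+1\}$. In particular $k_n^\circ\leq n$.

\subsection{Minimax lower bounds}
Our first theorem limits what can be gained from positivity. It uses none of (C1)--(C3).

\begin{thm}\label{t:lower}
Let Assumption~\ref{a:seq} hold and $\Fc_\alpha^d\neq\emptyset$. Then, for all $n,m\in\N$,
\[
\Rc_{n,m}\gtrsim\frac{\Psi_n^\circ}{\sqrt{\log(n+2)}} .
\]
If in addition $\omega_j\geq1$ for all $j$, then
\[
\Rc_{n,m}\gtrsim\frac{\Psi_n^\circ}{1+\sqrt{\Psi_n^\circ\log(k_n^\circ+2)}}\geq\frac{\Psi_n^\circ}{1+\sqrt{\Psi_n^\circ\log(n+2)}} .
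\]
Both bounds remain true if $f\in\Fc_\alpha^d$ is fixed and known.
\end{thm}

Since $\Psi_n^\circ\leq b_{k_n^\circ}$, the second bound and the results quoted above give a corollary.

\begin{cor}\label{c:log}
Let Assumption~\ref{a:seq}, (C2) and (C3) hold, with $d>1$ and $\omega_j\geq1$ for all $j$. If $\sup_kb_k\log(k+2)<\infty$, then $\Rc_{n,m}/(\Psi_n+\Phi_m)$ is bounded away from zero and infinity.
\end{cor}

For $\omega\equiv1$ the corollary asks for logarithmic growth of $\gamma_j$, whereas (C1) forces $\gamma_j/j\to\infty$. Without any growth condition, $\Psi_n$ is still a lower bound infinitely often.

\begin{thm}\label{t:often}
Let Assumption~\ref{a:seq} hold with $\omega\equiv1$ and $\Fc_\alpha^d\neq\emptyset$. Then there are infinitely many $n$ such that $\Rc_{n,m}\gtrsim\Psi_n$ for all $m$.
\end{thm}

\subsection{Upper bound}
Call $g:\N\to\mathbb R$ a \emph{growth function} if it is non-decreasing and unbounded and satisfies $1\leq g(j)\leq1+\log j$. The next theorem is our main result.

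\begin{thm}\label{t:upper}
Let $\omega\equiv1$, and let $g$ be a growth function with $\liminf_jg(j)/\log j=0$. There are sequences $\gamma,\alpha$ and integers $n_1<n_2<\cdots$ with
\[
x_\nu=\frac{\log n_\nu}{g(n_\nu)}\longrightarrow\infty
\]
such that the following holds for all $r>0$ and $d\geq1$. Assumption~\ref{a:seq}, (C2) and (C3) are satisfied, and $\gamma_j\geq g(j)$ for all $j\geq1$. For all large $\nu$, $n=n_\nu$ and all $m\geq n$, we have $\Psi_n\asymp1/g(n)$ and
\begin{equation}\label{eq:main}
\frac{\Psi_n}{\sqrt{x_\nu}}\lesssim\Rc_{n,m}\lesssim\frac{\Psi_n\log x_\nu}{\sqrt{x_\nu}} .
\end{equation}
At these sample sizes, the estimator \eqref{eq:series} has maximal risk $\gtrsim\Psi_n$ for every deterministic $k$.
\end{thm}

The estimator behind the upper bound depends on $\alpha$, $r$ and $d$. We do not know whether the factor $\log x_\nu$ in \eqref{eq:main} can be removed. It does not affect the threshold, which Theorems~\ref{t:lower} and~\ref{t:upper} determine exactly.

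\begin{cor}\label{c:iff}
Let $\omega\equiv1$, $r>0$, $d\geq1$, and let $g$ be a growth function. The following are equivalent.
\begin{itemize}
\item[a)] $\inf_{n,m}\Rc_{n,m}/\Psi_n>0$ whenever Assumption~\ref{a:seq}, (C2) and (C3) hold and $\gamma_j\geq g(j)$ for all $j\geq1$.
\item[b)] $\liminf_jg(j)/\log j>0$.
\end{itemize}
\end{cor}

\subsection{Examples of convergence rates}
For Sobolev weights $\gamma_j=|j|^{2p}$ and $\omega_j=|j|^{2s}$, $j\neq0$, the growth condition of Corollary~\ref{c:log} holds for all $p>s\geq0$. Condition (C1) requires $p>1/2$. Table~\ref{tab} evaluates Theorem~\ref{t:upper} for two growth functions below the threshold. In its second row the gain over $\Psi_n$ is $(\log n)^{1/2+o(1)}$. By Theorem~\ref{t:lower}, the exponent $1/2$ cannot be exceeded under (C2), whatever the loss weights.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
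$g(j)$&$\Psi_n$&lower bound&upper bound\\ \hline
$(1+\log j)^\beta$&$(\log n)^{-\beta}$&$(\log n)^{-(1+\beta)/2}$&$(\log n)^{-(1+\beta)/2}\log\log n$\\
$1+\log(1+\log j)$&$(\log\log n)^{-1}$&$(\log n\cdot\log\log n)^{-1/2}$&$(\log\log n/\log n)^{1/2}$
\end{tabular}
\medskip
\caption{Orders of $\Psi_n$ and of the bounds \eqref{eq:main} for the classes of Theorem~\ref{t:upper}, at $n=n_\nu$ and $m\geq n$. Here $0<\beta<1$.}\label{tab}
\end{table}

\appendix

\section{Proofs of Section~\ref{s:meth}}\label{s:A}

\subsection{Proof of Proposition~\ref{p:core}}

\emph{Deterministic properties.} Since $A_{l-1}|\phi-A_{l-1}\phi|\leq2A_{l-1}|\phi|$, we have
\begin{equation}\label{eq:T}
|T_l(u+\phi)-T_lu|\leq2A_{l-1}|\phi|,\qquad T_l(u+\phi)\geq T_lu\quad\text{if }\phi\geq0 .
\end{equation}
Also, $T_l$ commutes with the addition of constants. Thus the value of $\Pi_ly$ on a cell $Q\in\Pc_l$ is a monotone functional of $y|_Q$ that commutes with the addition of constants. Consequently
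\begin{equation}\label{eq:sandwich}
\inf_Q\phi\leq\Pi_l(y+\phi)-\Pi_ly\leq\sup_Q\phi\qquad\text{on }Q\in\Pc_l .
\end{equation}
This gives $\|\Dc_ly-\Dc_ly'\|\leq\|y-y'\|_\infty$. The operators $A_l-A_{l-1}$ are mutually orthogonal projections and $\clip$ is $1$-Lipschitz, so the second assertion follows.

Next, $\int\Pi_{l-1}y=\int\Pi_ly-\frac12\|\Dc_ly\|_1$, and therefore $\frac12\sum_l\|\Dc_ly\|_1=\int y-\int\Pi_0y$. We apply this to $y=v+W$ and to $y=W$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:budget}
\sum_{l=1}^L\big(\|\Dc_l(v+W)\|_1-\|\Dc_lW\|_1\big)\leq2\Big(\int v-\inf v\Big).
\end{equation}

\emph{Separation of scales.} Write $\tn U=(\E\|U\|^2)^{1/2}$ for a random function $U$, and $U\approx U'$ if $\tn{U-U'}\leq C\eta/\sqrt R$. Let $\osc_l\phi$ be the function that equals $\sup_Q\phi-\inf_Q\phi$ on each $Q\in\Pc_l$. If $\phi$ is a trigonometric polynomial of degree at most $R^{2q}$, the Cauchy--Schwarz inequality on each cell gives
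\begin{equation}\label{eq:osc}
\|\osc_l\phi\|\leq R^{-2l-1}\|\phi'\|\leq2\pi R^{2(q-l)-1}\|\phi\| .
\end{equation}
By Bessel's inequality, the average of $W_q$ over $Q\in\Pc_l$ has variance at most $\eta^2R^{-2q}/|Q|=\eta^2R^{2(l-q)+1}$. Summing two geometric series, we obtain
\begin{equation}\label{eq:scales}
\sum_{q\leq l}\tn{\osc_lW_q}+\sum_{q>l}\tn{A_lW_q}\leq\frac{C\eta}{\sqrt R},\qquad0\leq l\leq L .
\end{equation}
Put $W_{\leq l}=\sum_{q\leq l}W_q$ and $W_{>l}=W-W_{\leq l}$. Since $|\phi-A_l\phi|\leq\osc_l\phi$, \eqref{eq:scales} yields
\begin{equation}\label{eq:AW}
A_lW\approx W_{\leq l},\qquad A_{l-1}W_{\leq l}\approx W_{\leq l-1}.
\end{equation}
By \eqref{eq:sandwich} and \eqref{eq:scales}, $\Pi_l(v+W)\approx\Pi_l(v+W_{>l})+W_{\leq l}$. Subtracting the averages over $\Pc_{l-1}$ and using \eqref{eq:AW}, we find
\begin{equation}\label{eq:detail}
\Dc_l(v+W)\approx\theta_l+W_l,\qquad\text{where }\theta_l=\Dc_l(v+W_{>l}).
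\end{equation}
Note that $\theta_l$ is independent of $W_l$.

\emph{The pyramid of pure noise.} We claim that $\Dc_lW_{>l}\approx0$. Let $q>l$, and change the vector $(\zeta_{q,i})_i$ by a vector of Euclidean length $z$. Then $W_q$ changes by a trigonometric polynomial $\phi$ of degree less than $R^{2q}$ with $\|\phi\|\leq\sqrt2\,\eta R^{-q}z$. Let $\phi^*$ be the cellwise supremum of $|\phi|$ on $\Pc_q$. As $\phi^*\leq|\phi|+\osc_q\phi$, \eqref{eq:osc} gives $\|\phi^*\|\leq3\|\phi\|$. We use \eqref{eq:sandwich} at level $q$ and then \eqref{eq:T} $q-l$ times. For every $y$ this gives, pointwise,
\[
|\Pi_l(y+\phi)-\Pi_ly|\leq2^{q-l}A_l\phi^*\leq2^{q-l}R^{l+1/2}\|\phi^*\|\leq C\eta\sqrt R\,(2/R)^{q-l}z .
\]
Summing over $q>l$ shows that each value of $\Pi_lW_{>l}$ is a $(C\eta/\sqrt R)$-Lipschitz function of the underlying normal variables. By the Gaussian Poincar\'e inequality its variance is at most $C\eta^2/R$. By stationarity its mean is the same on all cells of $\Pc_l$. Hence $\Pi_lW_{>l}\approx\text{const}$, which proves the claim. Now \eqref{eq:detail} with $v=0$ gives
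\begin{equation}\label{eq:pure}
\Dc_lW\approx W_l .
\end{equation}

\emph{The size of $\theta_l$.} For a real standard normal variable $G$ and $\theta\in\mathbb R$, put
\[
H(\theta)=\E|\theta+\eta G|-\E|\eta G|=\int_0^{|\theta|}\mathbb P(|\eta G|<z)\,dz\geq c\min\{\theta^2/\eta,|\theta|\}.
\]
By independence, $\E\|\theta_l+W_l\|_1-\E\|W_l\|_1=\E\int H(\theta_l)$. We take expectations in \eqref{eq:budget} and insert \eqref{eq:detail} and \eqref{eq:pure}. The result is
\begin{equation}\label{eq:huber}
\sum_{l=1}^L\E\int H(\theta_l)\leq2\Big(\int v-\inf v\Big)+\frac{CL\eta}{\sqrt R}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:AW}, $A_0W\approx0$, $A_LW\approx W$ and $(A_l-A_{l-1})W\approx W_l$. Orthogonality and \eqref{eq:detail} therefore give
\[
\E\|S(v+W)-W\|^2\leq\frac{CL\eta^2}R+2\sum_{l=1}^L\E\|\clip(\theta_l+W_l)-W_l\|^2 .
\]
Pointwise, $|\clip(\theta_l+W_l)-W_l|\leq\min\{|\theta_l|,2\tau\}+(|W_l|-\tau)_+$. The last term has second moment at most $C\eta^2e^{-\tau^2/(2\eta^2)}=C\eta^2/R$. Since $\tau\geq\eta$, we also have $\min\{|\theta|,2\tau\}^2\leq C\tau H(\theta)$. The first assertion now follows from \eqref{eq:huber}.\qed

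\section{Proofs of Section~\ref{s:minimax}}\label{s:B}

\subsection{Proof of Theorem~\ref{t:lower}}
Fix $f\in\Fc_\alpha^d$ and write $k=k_n^\circ$. If $V_k\leq2/n$, then $\Psi_n^\circ\leq2/n$, and the bound $1/n$ of Lemma~\ref{l:assouad} suffices. So let $V_k>2/n$. Then $k\geq1$ and $\sum_{j=1}^k\omega_j/(n\alpha_j)\geq V_k/4$. Put
\[
t=\frac{\Psi_n^\circ}{V_k}\leq1,\qquad I_l=\{1\leq j\leq k:2^l\leq\alpha_j^{-1}<2^{l+1}\},\qquad c_l^2=\frac{t2^l}n,
\]
and discard the empty sets $I_l$. The others are intervals because $\alpha$ is monotone, and $nc_l^2\alpha_j\leq1$ on $I_l$. Since $\gamma_j\leq\omega_j/b_k$ for $j\leq k$,
\begin{equation}\label{eq:levels}
\frac{\Psi_n^\circ}8\leq\sum_lc_l^2\sum_{j\in I_l}\omega_j\leq\Psi_n^\circ,\qquad\sum_lc_l^2\sum_{j\in I_l}\gamma_j\leq1 .
\end{equation}
Let $\varepsilon_l=c_l|I_l|^{1/2}$ and $\vartheta=\sum_l\varepsilon_l^2$. By \eqref{eq:levels}, $\vartheta\leq1$ in general, and $\vartheta\leq\Psi_n^\circ$ if $\omega\geq1$.

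If $l^*$ is the largest level, then $\varepsilon_l\leq\sqrt k\,c_l\leq\sqrt{k\vartheta}\,2^{(l-l^*)/2}$. Hence the levels $l\leq l^*-\log_2k$ contribute at most $C\sqrt\vartheta$ to $\sum_l\varepsilon_l$. There are at most $1+\log_2k$ other levels, and the Cauchy--Schwarz inequality gives
\[
\sum_l\varepsilon_l\leq C\sqrt{\vartheta\log(k+2)} .
\]
Collect the levels into groups, closing a group as soon as the sum of its $\varepsilon_l$ reaches $1$. Each group has sum at most $2$, and there are at most $1+\sum_l\varepsilon_l$ groups. We apply Lemma~\ref{l:assouad} to the group with the largest share of the first sum in \eqref{eq:levels}. It yields
\[
\Rc_{n,m}\gtrsim\frac{\Psi_n^\circ}{1+\sqrt{\vartheta\log(k+2)}},
\]
also when $f$ is known. As $k\leq n$, both assertions follow.\qed

\subsection{Proof of Theorem~\ref{t:often}}
Let $I_l=\{j\geq1:2^l\leq\alpha_j^{-1}<2^{l+1}\}$ and $u_l=\sum_{j\in I_l}\alpha_j^{-1}$. As $\alpha_j\to0$, these sets are finite, and $u_l\geq2^l$ for infinitely many $l$. Hence
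\[
u_l\geq\frac12\Big(1+\sum_{q<l}u_q\Big)
\]
for infinitely many $l$, since otherwise $\sum_{q\leq l}u_q=O((3/2)^l)$. For such an $l$ put $k=\max I_l$ and $n=\lceil\gamma_k\sum_{|j|\leq k}\alpha_j^{-1}\rceil$. Then $V_k\leq b_k\leq2V_k$ and $nV_k\leq6u_l$, so that $\Psi_n\leq b_k\leq12u_l/n$. Lemma~\ref{l:assouad} applies to the single interval $I_l$ with $c_l^2=2^l/n$, because $c_l^2|I_l|\leq c_l^2\sum_{I_l}\gamma_j\leq\gamma_kV_k\leq1$. It gives $\Rc_{n,m}\gtrsim c_l^2|I_l|\geq u_l/(2n)$. Finally, $n\to\infty$ with $l$.\qed

\subsection{Proof of Theorem~\ref{t:upper}}

\emph{Parameters.} For a large $n$ such that $x=\log n/g(n)\geq4$, define
\[
R=\lceil x\rceil,\quad L=\Big\lfloor\frac{\log n}{22\log R}\Big\rfloor,\quad D=R^{2L},\quad k=3D,\quad h=k-\sqrt D,\quad w=\frac n{g(n)L}.
\]
Since $R$ and $g(n)$ are at most $1+\log n$, we have for large $n$
\begin{equation}\label{eq:sizes}
L\geq4,\qquad D^{11}\leq n\leq D^{12},\qquad g(n)L\leq D,\qquad D^{10}\leq w\leq D^{12}.
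\end{equation}
Let
\[
s_i=\sum_{l=1}^LR^{-2l}\,\mathbf 1\{i<R^{2l}\}\quad(0\leq i<D),\qquad s_i=\frac{4^{D-1-i}}D\quad(i\geq D).
\]
This sequence is non-increasing, $s_0\leq1$ and $s_{D-1}=1/D$. Furthermore,
\begin{equation}\label{eq:s}
\sum_{i<D}s_i=L,\qquad\sum_{i<\sqrt D}s_i=\sum_{l=1}^L\min\{1,R^{L-2l}\}\leq\frac L2+1,\qquad\sum_{i\geq D}\sqrt{s_i}=D^{-1/2}.
\end{equation}

\emph{The sequences.} We choose $n_1<n_2<\cdots$ recursively and mark the corresponding parameters by $\nu$. Set $n_0=k_0=h_0=0$, $D_0=g(0)=1$ and $\alpha_0=\gamma_0=1$. By the hypotheses on $g$, we can take $n_\nu$ arbitrarily large with
\[
x_\nu\geq\nu+3,\qquad D_\nu\geq\max\{k_{\nu-1},\alpha_{k_{\nu-1}}^{-1}\},\qquad g(n_\nu)\geq D_{\nu-1}.
\]
We take $n_1$ so large that \eqref{eq:sizes} and the numerical inequalities used below hold at every stage. The symmetric sequences $\alpha$ and $\gamma$ are defined by
\begin{align*}
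\alpha_j^{-1}&=\max\{64j^4,\ \alpha_{k_{\nu-1}}^{-1},\ w_\nu s^{(\nu)}_{k_\nu-j}\},&&k_{\nu-1}<j\leq k_\nu,\\
\gamma_j&=(2-2^{-j})\min\{2^{j-h_{\nu-1}}g(n_{\nu-1}),\ g(n_\nu)\},&&h_{\nu-1}<j\leq h_\nu .
\end{align*}

\emph{Verification of the assumptions.} The sequence $\alpha$ is non-increasing with $\sum_j\alpha_j\leq2$. The density $\sum_j\sqrt{\alpha_j}\,e_j$ belongs to $\Fc_\alpha^1$ and is at least $1-\pi^2/24>1/2$. Thus (C3) holds.

Since $h_\nu-h_{\nu-1}\geq D_\nu$, the minimum defining $\gamma_{h_\nu}$ equals $g(n_\nu)$. Therefore $1<\gamma_{j+1}/\gamma_j\leq4$ for all $j\geq0$, and Assumption~\ref{a:seq} holds. Both entries of the minimum are at least $g(j)$. This is clear for the second, and for the first if $j\leq n_{\nu-1}$. If $j>n_{\nu-1}\geq2h_{\nu-1}$, the first entry is at least $2^{j/2}\geq1+\log j$. Hence $\gamma_j\geq g(j)$. We also have
\begin{equation}\label{eq:tail}
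\gamma_j\geq\min\{2^{\sqrt{D_\nu}},g(n_{\nu+1})\}\geq D_\nu\qquad\text{for }j\geq k_\nu .
\end{equation}

For (C2) we first show that $\alpha_{j+1}^{-1}\leq C\sum_{|j'|\leq j}\alpha_{j'}^{-1}$. Let $k_{\nu-1}\leq j<k_\nu$, and omit the index $\nu$. Only the third entry $ws_i$ of the maximum, with $i=k-j-1$, needs attention.
\begin{itemize}
\item If $j=k_{\nu-1}$, then $i\geq2D-1$ and $ws_i\leq D^{12}4^{-D}\leq1$.
\item If $j>k_{\nu-1}$ and $s_i\leq4s_{i+1}$, then $ws_i\leq4\alpha_j^{-1}$.
\item Otherwise $i+1=R^{2l}$ for some $l<L$. Then $\sum_{i<i'<D}s_{i'}\geq1/2$, and so $ws_i\leq w\leq2\sum_{|j'|\leq j}\alpha_{j'}^{-1}$.
\end{itemize}
Thus $V_{j+1}\leq CV_j$ for every $j$ and every sample size. As $b$ is strictly decreasing, $k_n^*\in\{\kappa,\kappa+1\}$. Condition (C2) follows from $V_\kappa\leq b_\kappa\leq4b_{\kappa+1}\leq4V_{\kappa+1}\leq CV_\kappa$.

\emph{The order of $\Psi_n$.} From now on $n=n_\nu$, $m\geq n$, and we omit the index $\nu$. For $0\leq i<D$ we have $ws_i\geq D^9\geq64k^4$. Together with \eqref{eq:sizes} and \eqref{eq:s}, this gives
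\begin{equation}\label{eq:alpha}
\alpha_{k-i}^{-1}=ws_i\quad(0\leq i<D),\qquad\sum_{|j|\leq2D}\alpha_j^{-1/2}\leq CD^3+2\sqrt{w/D}\leq C\sqrt{w/D}.
\end{equation}
By \eqref{eq:s} and \eqref{eq:alpha}, $V_h\asymp V_k\asymp wL/n=1/g(n)\asymp b_h$. Both $\Psi_n^\circ$ and $\Psi_n$ lie between $\min\{b_h,V_h\}$ and $\max\{b_h,V_h\}$, so both are of order $1/g(n)$. Theorem~\ref{t:lower} now gives the lower bound in \eqref{eq:main}.

\emph{Preliminary estimates of the coefficients.} Let $\lambda\in\Lambda_\gamma^r$ and $f\in\Fc_\alpha^d$. Put $M=2\sqrt{2rd}$, so that $\|\ell\|_\infty\leq\|\lambda\|\|f\|\leq M/2$, and let
\[
\eta^2=\frac{Mdw}n\asymp\frac1{g(n)L}.
\]
For $j\geq1$ let $\widetilde f_j$ be a point of $\{z:\alpha_j/d\leq|z|^2\leq d\alpha_j\}$ nearest to $\widehat f_j$. Set $\widetilde f_0=1$, $\widetilde f_{-j}=\overline{\widetilde f_j}$ and $\mu_j=[\ell]_j/\widetilde f_j$. Since $|\widetilde f_j-[f]_j|\leq2|\widehat f_j-[f]_j|$ and $m\geq n$, we have $\E|\mu_j-[\lambda]_j|^2\leq4d|[\lambda]_j|^2/(n\alpha_j)$. Hence
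\begin{equation}\label{eq:mu}
\sum_{|j|\leq k}\E|\mu_j-[\lambda]_j|^2\lesssim\frac1{n\alpha_k}\lesssim\eta^2,\qquad\sum_{|j|\leq k}\E|\mu_j-[\lambda]_j|\lesssim\sqrt{V_k}\lesssim1 .
\end{equation}
For $|j|\leq2D$ put $X_j=\widehat\ell_j/\widetilde f_j$. By \eqref{eq:alpha},
\begin{equation}\label{eq:low}
\sum_{|j|\leq2D}(\E|X_j-\mu_j|^2)^{1/2}\lesssim\eta D^{-1/2}.
\end{equation}

Let $\chi=\sum_i\chi_ie_i\geq0$ be the Fej\'er kernel with $\chi_i=(1-|i|/(2D))_+$. For the remaining frequencies $k-i$, $0\leq i<D$, we use the statistics $Z_j$ of Lemma~\ref{l:gauss} with $J=D^3$. Given $Y=(Y_1,\ldots,Y_m)$, the Gaussian parts of the variables $\chi_iZ_{k-i}/\widetilde f_{k-i}$ are independent. They have the known variances $\chi_i^2M/(n|\widetilde f_{k-i}|^2)\leq\eta^2s_i$. By adding independent complex normal noise to $Z_{k-i}/\widetilde f_{k-i}$, we obtain statistics $X_{k-i}$ with
\begin{equation}\label{eq:X}
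\chi_iX_{k-i}=\chi_i\mu_{k-i}+\eta\sqrt{2s_i}\,\zeta_i'+\epsilon_i',\qquad\E|\epsilon_i'|^2\lesssim\eta^2D^{-4}.
\end{equation}
Given $Y$, the $\zeta_i'$ are independent standard complex normal variables. By the definition of $s_i$, the conditional law of
\[
W=\eta\re\sum_{0\leq i<D}\sqrt{2s_i}\,\zeta_i'\,e_{-i}
\]
is that of \eqref{eq:W}.

\emph{The use of positivity.} Consider the observable real function
\[
y=\sum_{|i|<2D}\chi_iX_ie_i+\re\sum_{0\leq i<2D}\chi_iX_{k-i}e_{-i},
\]
and let $v$ be the same expression with each $X_j$ replaced by $\mu_j$. Then $v$ depends on the data only through $Y$. By \eqref{eq:low}, \eqref{eq:X} and Minkowski's inequality,
\begin{equation}\label{eq:y}
\E\|y-v-W\|_\infty^2\lesssim\eta^2/D .
\end{equation}
We compare $v$ with
\[
v^0=\chi\star\big(\lambda\cdot(1+\re e_{-k})\big)=\sum_{|i|<2D}\chi_i[\lambda]_ie_i+\re\sum_{|i|<2D}\chi_i[\lambda]_{k-i}e_{-i}.
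\]
Because $\lambda\geq0$, we have $v^0\geq0$ and $\int v^0\leq2\sqrt r$. Furthermore,
\[
\|v-v^0\|_\infty\leq2\sum_{|j|\leq k}|\mu_j-[\lambda]_j|+\sum_{k<j<k+2D}|[\lambda]_j| ,
\]
and the last sum is at most $\sqrt{2r}$ by \eqref{eq:tail}. With \eqref{eq:mu} we conclude that $\E(\int v-\inf v)\lesssim1$. We apply Proposition~\ref{p:core} conditionally on $Y$, and use its Lipschitz bound together with \eqref{eq:y}. Since $D\geq R$, this gives
\begin{equation}\label{eq:noise}
\E\|S(y)-W\|^2\lesssim\sqrt{\log R}\,\Big(\eta+\frac{L\eta^2}{\sqrt R}\Big).
\end{equation}

\emph{The estimator.} Define the real function $\widetilde\lambda$ by
\[
[\widetilde\lambda]_j=X_j\quad(0\leq j\leq2D),\qquad[\widetilde\lambda]_{k-i}=X_{k-i}-\frac2{\chi_i}[S(y)]_{-i}\quad(1\leq i<D),
\]
and $[\widetilde\lambda]_j=0$ for $j\geq k$. For $1\leq i<D$ we have $2[W]_{-i}=\eta\sqrt{2s_i}\,\zeta_i'$ and $\chi_i\geq1/2$, and \eqref{eq:X} gives
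\[
[\widetilde\lambda]_{k-i}-\mu_{k-i}=\chi_i^{-1}\big(2[W-S(y)]_{-i}+\epsilon_i'\big).
\]
Combining \eqref{eq:tail}, \eqref{eq:mu}, \eqref{eq:low}, \eqref{eq:X} and \eqref{eq:noise}, we arrive at
\[
\E\|\widetilde\lambda-\lambda\|^2\lesssim\sqrt{\log R}\,\Big(\eta+\frac{L\eta^2}{\sqrt R}\Big)+\eta^2+\frac1D .
\]
Here $1/D\lesssim\eta^2\lesssim\eta$ and $L\eta^2\asymp1/g(n)$. Since $L\asymp g(n)x/\log x$, we also have $\eta\asymp g(n)^{-1}\sqrt{\log x/x}$. As $R\asymp x$, the upper bound in \eqref{eq:main} follows.

\emph{The series estimator.} Take $\lambda=\sqrt{r/2}\,(1+\gamma_h^{-1/2}\re e_h)\in\Lambda_\gamma^r$ and any $f\in\Fc_\alpha^d$. If $k'<h$, the loss of $\widehat\lambda_{k'}$ is at least $r/(4\gamma_h)\asymp\Psi_n$. Let $k'\geq h$. For $|j|\leq h$ and large $\nu$ we have $m\alpha_j\geq n/w=g(n)L\geq8d$. By Chebyshev's inequality, $|\widehat f_j-[f]_j|\leq|[f]_j|/2$ with probability at least $1/2$. On this event $1/m\leq|\widehat f_j|^2\lesssim\alpha_j$, so the variance of $[\widehat\lambda_{k'}]_j$ given $Y$ is $\gtrsim1/(n\alpha_j)$. The risk is therefore $\gtrsim V_h\asymp\Psi_n$.\qed

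\subsection{Auxiliary results}
For a sign vector $\xi$, let $\xi^{(j)}$ be the vector with the $j$-th sign reversed. We write $\mathbf E$ and $\mathbf P$ for the uniform distribution on the signs.

\begin{lem}\label{l:cube}
Let $I\subset\N$ be a finite interval and $a=|I|^{-1/2}$. There are trigonometric polynomials $P_\xi$, $\xi\in\{\pm1\}^I$, with real coefficients supported in $I$, such that for all $j\in I$
\[
\|P_\xi\|_\infty\leq2,\qquad\|P_\xi-P_{\xi^{(j)}}\|_\infty\leq4a,\qquad\mathbf E\,\xi_j[P_\xi]_j=a,\qquad\mathbf E\,[P_\xi]_j^2\leq3a^2 .
\]
\end{lem}

\begin{proof}
Let $P_\xi$ be the upper right entry of the product, in increasing order of $j\in I$, of the matrices
\[
\begin{pmatrix}1&a\xi_je_j\\-a\xi_je_{-j}&1\end{pmatrix}.
\]
Each factor is $\sqrt{1+a^2}$ times a unitary matrix, and $(1+a^2)^{|I|}\leq3$. Reversing a sign changes one factor by a matrix of norm $2a$. This proves the first two bounds. Expanding the product gives
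\[
P_\xi=\sum_{q\geq0}(-1)^qa^{2q+1}\sum_{j_1<\cdots<j_{2q+1}}\xi_{j_1}\cdots\xi_{j_{2q+1}}\,e_{j_1-j_2+\cdots+j_{2q+1}} .
\]
The alternating sum lies between $j_1$ and $j_{2q+1}$, hence in $I$. The products of signs are orthonormal, which yields the third assertion. If the alternating sum equals $j$, then $j_{2q+1}$ is determined by the other indices. Thus $\mathbf E[P_\xi]_j^2\leq a^2(1+a^2)^{|I|}$.
\end{proof}

\begin{lem}\label{l:assouad}
Let Assumption~\ref{a:seq} hold and fix $f\in\Fc_\alpha^d$. Every estimator has maximal risk $\gtrsim1/n$ over $\Lambda_\gamma^r$. Moreover, let finitely many disjoint finite intervals $I_l\subset\N$ and numbers $c_l>0$ satisfy
\[
nc_l^2\alpha_j\leq1\quad(j\in I_l),\qquad\sum_lc_l^2\sum_{j\in I_l}\gamma_j\leq1,\qquad\sum_lc_l|I_l|^{1/2}\leq2 .
\]
Then the maximal risk is also $\gtrsim\sum_lc_l^2\sum_{j\in I_l}\omega_j$.
\end{lem}

\begin{proof}
Choose $\delta=\delta(r,d)\in(0,\sqrt r/32]$ with $256d\delta^2\leq\sqrt r/2$. Suppose that $\lambda,\lambda'\geq\sqrt r/4$, and that the convolutions $\ell,\ell'$ with $f$ satisfy $n\|\ell-\ell'\|^2\leq64d\delta^2$. The Kullback--Leibler divergence between the two laws of \eqref{eq:obs} is then at most $n\int(\ell-\ell')^2/\ell'\leq1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for every estimator $\widetilde\lambda$ and every $j$,
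\begin{equation}\label{eq:twopoint}
\E_\lambda|[\widetilde\lambda-\lambda]_j|^2+\E_{\lambda'}|[\widetilde\lambda-\lambda']_j|^2\geq\tfrac14|[\lambda-\lambda']_j|^2 .
\end{equation}
The constant intensities $\sqrt r/2$ and $\sqrt r/2+\delta/\sqrt n$ give the first claim.

For the second, let $P^l_\xi$ be the polynomials of Lemma~\ref{l:cube} for $I_l$, and put
\[
\lambda_\xi=\frac{\sqrt r}2+2\delta\sum_lc_l|I_l|^{1/2}\re P_\xi^l .
\]
Then $\lambda_\xi\geq\sqrt r/2-8\delta\geq\sqrt r/4$ and $\mathbf E\|\lambda_\xi-\sqrt r/2\|_\gamma^2\leq6\delta^2$. By Markov's inequality, $\mathbf P(\lambda_\xi\notin\Lambda_\gamma^r)\leq8\delta^2/r\leq1/8$.

Let $j\in I_l$. The function $\lambda_\xi-\lambda_{\xi^{(j)}}$ has spectrum in $I_l\cup(-I_l)$ and is bounded by $8\delta c_l$. Therefore \eqref{eq:twopoint} applies to this pair. The variable $\Delta_j=\xi_j[\lambda_\xi-\lambda_{\xi^{(j)}}]_j$ satisfies $\mathbf E\Delta_j=2\delta c_l$ and $|\Delta_j|\leq4\delta c_l$. Let $\mathcal G_j$ be the set of all $\xi$ for which both $\lambda_\xi$ and $\lambda_{\xi^{(j)}}$ belong to $\Lambda_\gamma^r$. It is invariant under $\xi\mapsto\xi^{(j)}$ and has probability at least $3/4$. Hence $\mathbf E\Delta_j\mathbf 1_{\mathcal G_j}\geq\delta c_l$, and so $\mathbf E\Delta_j^2\mathbf 1_{\mathcal G_j}\geq\delta^2c_l^2$. By \eqref{eq:twopoint}, the maximal risk is at least
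\[
\sum_l\sum_{j\in I_l}\omega_j\,\mathbf E\Big[\mathbf 1_{\mathcal G_j}\E_{\lambda_\xi}|[\widetilde\lambda-\lambda_\xi]_j|^2\Big]\geq\frac{\delta^2}8\sum_lc_l^2\sum_{j\in I_l}\omega_j .\qedhere
\]
\end{proof}

\begin{lem}\label{l:gauss}
Let $M>0$, and let $k\geq1$ and $J>2k$ be integers. There are statistics $Z_1,\ldots,Z_k$, computed from $N_1,\ldots,N_n$ and independent randomization, with the following property. If $\ell\leq M/2$, then on an extension of the probability space
\[
Z_j=[\ell]_j+\sqrt{M/n}\,(\zeta_j+\epsilon_j),\qquad(\E|\epsilon_j|^2)^{1/2}\leq C\Big(\frac kJ+\frac J{\sqrt{nM}}\Big),
\]
where the $\zeta_j$ are independent standard complex normal variables. The family $(\zeta_j,\epsilon_j)_j$ is independent of $Y$.
\end{lem}

\begin{proof}
For $0\leq u<J$, let $K_u$ be the total number of observed points in $[u/J,(u+1)/J)$. The $K_u$ are independent Poisson variables with means $\pi_u\leq B/2$, where $B=nM/J$. With independent real standard normal variables $G_u'$, put
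\[
Z_j=\widehat\ell_j+\frac1n\sum_ue_{-j}(u/J)\sqrt{(B-K_u)_+}\,G_u' .
\]
The difference between $n(\widehat\ell_j-[\ell]_j)$ and $\sum_ue_{-j}(u/J)(K_u-\pi_u)$ is a centred Poisson integral with variance at most $nM(2\pi k/J)^2$.

By \cite{Rio09}, a Poisson variable can be coupled with a normal variable of the same mean and variance so that their mean squared difference is bounded by an absolute constant. We may thus take independent standard normal variables $G_u$, independent of $Y$ and of the $G_u'$, with $\E(K_u-\pi_u-\sqrt{\pi_u}\,G_u)^2\leq C$. Also,
\[
\E\Big(\sqrt{(B-K_u)_+}-\sqrt{B-\pi_u}\Big)^2\leq\frac{\pi_u}{B-\pi_u}\leq1 .
\]
The variables $G_u''=(\sqrt{\pi_u}\,G_u+\sqrt{B-\pi_u}\,G_u')/\sqrt B$ are independent and standard normal. Therefore the variables $\zeta_j=J^{-1/2}\sum_ue_{-j}(u/J)G_u''$, $1\leq j<J/2$, are independent and standard complex normal. Minkowski's inequality gives the bound on $\epsilon_j$.
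\end{proof}

\end{document}
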